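# The Critical Step Size of Q-learning under Eventual Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When discount factors can exceed one but are eventually discounting, Q-learning with Robbins–Monro step sizes converges. We ask how large a *constant* step size it tolerates. With $m$ actions per state, the worst-case critical step size is $(c^*+o(1))/\log m$, where $c^*$ is an explicit integral of the cumulant generating function of the normalized discount factor. Below this threshold, Q-learning is stable whatever the number of states, the mixing time, and the exploration probabilities. Above it, the iterates can grow exponentially with probability one, although every policy has finite value. We also determine the critical constant of any given model whose actions are duplicated.

*Keywords:* Eventual discounting, Q-learning, constant step size, maximization bias, large deviations

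## 1. Introduction

In many models of economics and finance, the discount factor moves with states and actions and sometimes exceeds one. Dynamic programming remains valid under eventual discounting, which asks that the expected product of discount factors tend to zero under every policy (Stachurski and Zhang, 2021). Yeh (2024) shows that this condition also gives the convergence of Q-learning, SARSA, and double Q-learning with Robbins–Monro step sizes.

Economic applications often hold the step size fixed (Calvano et al., 2020). If all discount factors are below one, the iterates are then bounded for every step size in $(0,1)$. Eventual discounting controls only an average and gives no such bound. This raises the question of which constant step sizes are safe.

The answer depends on the number of actions. With step size $\alpha$, an entry of the Q-table averages roughly its last $1/\alpha$ discount factors. This average exceeds one with probability about $e^{-c^*/\alpha}$. If a state has many more than $e^{c^*/\alpha}$ actions, one of them nearly always appears not to discount, and the maximum selects it. We prove that the iterates then explode, even if all actions are identical.

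Our main result is the converse: with slightly fewer actions, Q-learning is stable on every finite state space. A large table always contains entries that appear not to discount, and these can reinforce one another through loops, so a union bound over the table is unavailable. We instead trace each entry backward in time, charge every loop to the entries on it, and sum over the resulting trees.

Throughout, the behavior policy is fixed. We do not treat exploration that depends on the Q-table.

*Related literature* - Maximization bias goes back to Thrun and Schwartz (1993) and motivates double Q-learning (van Hasselt, 2010). Zhang et al. (2024) and Zhang and Xie (2026) show that it can be of order $\sqrt\alpha$ in a fixed model.

The closest stability guarantee is the theory of contractive stochastic approximation of Chen et al. (2021), which allows multiplicative noise. Its admissible step size depends on the size of the table, the mixing time, and the smallest visitation probability. For a constant discount factor below one, Peng (2026) obtains error bounds with a step size that depends only logarithmically on the table size, the visitation probabilities, and the length of the run. Our stability threshold depends on none of these quantities, and it is matched by divergence with the same constant. Benhabib and Dave (2011) show that linear constant-gain learning produces the power tails of Kesten (1973). The same mechanism limits the moments here.

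Several tools are borrowed. Lemma 4.2 combines de Finetti's theorem with the last-exit argument of van Aardenne-Ehrenfest and de Bruijn (1951); see also Hu et al. (2021). The test function for Lemma 4.3 adapts the autoregressive martingales of Novikov and Kordzakhia (2008). The sum over trees resembles the witness trees of Moser and Tardos (2010).

Section 2 describes the model. Section 3 states the main results, and Section 4 proves them. Section 5 treats a given model with duplicated actions. The Appendix contains the remaining proofs.

## 2. Q-learning with a Constant Step Size

**2.1. Background.** Let $M=(\mathsf X,\mathsf A,\Gamma,\beta,P,r)$ be a finite Markov decision process (MDP) with feasible pairs $\mathsf G=\{(x,a):a\in\Gamma(x)\}$. The discount factor $\beta\geqslant0$ and the reward $r$ are functions on $\mathsf G\times\mathsf X$.

A *behavior policy* is a stationary randomized policy under which $I_t=(X_t,A_t)$ is an irreducible and aperiodic chain on $\mathsf G$. Let $K$ be its transition matrix. We use the stationary chain indexed by $t\in\mathbb Z$. Almost sure statements then hold from every initial pair.

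Write $\beta_t=\beta(I_t,X_{t+1})$ and $r_t=r(I_t,X_{t+1})$. Q-learning with step size $\alpha\in(0,1)$ sets
$$Q_{t+1}(I_t)=(1-\alpha)Q_t(I_t)+\alpha\Big[r_t+\beta_t\max_{a\in\Gamma(X_{t+1})}Q_t(X_{t+1},a)\Big].\tag{1}$$
Here and in similar recursions, the other entries are unchanged. Let $\|\cdot\|$ be the maximum norm.

Q-learning is *stable* if (1) has a finite stationary solution $(Q^\infty_t)_{t\in\mathbb Z}$ such that, for every $Q_0$, $\|Q_t-Q_t^\infty\|\to0$ exponentially fast w.p.1. It *explodes* if, for every $Q_0\geqslant0$,
$$\liminf_{t\to\infty}t^{-1}\log\|Q_t\|>0\quad\text{w.p.1}.$$

We write $M^{(m)}$ for the MDP in which each action of $M$ is replaced by $m$ identical copies. Its behavior policy chooses an action as in $M$ and then a copy uniformly at random. Duplication does not change the optimal values.

**2.2. Eventual Discounting.** For a deterministic policy $\sigma$, let $L_\sigma(x,x')=\beta(x,\sigma(x),x')P(x,\sigma(x),x')$. The MDP is *eventually discounting* if every $L_\sigma$ has spectral radius $\rho(L_\sigma)<1$.

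For $\varphi\in\mathbb R_+^{\mathsf X}$ with $\varphi(x)>0$, define the *normalized discount factor*
$$\xi^\varphi_{x,a}=\beta(x,a,X')\frac{\varphi(X')}{\varphi(x)},\qquad X'\sim P(x,a,\cdot).$$
Eventual discounting holds if and only if some strictly positive $\varphi$ gives $\mathbb E\,\xi^\varphi_{x,a}<1$ for all pairs. Indeed, such a vector satisfies $L_\sigma\varphi<\varphi$ in every coordinate. Conversely, one can take the value function for $r\equiv1$, which solves the Bellman equation (Yeh, 2024, Proposition 2.1).

**2.3. The Critical Constant.** For a random variable $\xi\geqslant0$ with finitely many values, let
$$\Lambda(s)=\log\mathbb Ee^{s(\xi-1)},\qquad J(\theta)=-\int_0^\theta\frac{\Lambda(s)}s\,ds,\qquad c(\xi)=\sup_{\theta\geqslant0}J(\theta).$$
Suppose that $\mathbb E\xi<1<b$, where $b=\max\xi$. Then $\Lambda(s)/s$ increases strictly from $\mathbb E\xi-1$ to $b-1$. Hence $J$ is strictly concave, and it is maximized at the positive root $\theta^*$ of $\Lambda$. We write
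$$c^*=c(\xi)=-\int_0^{\theta^*}\log\mathbb Ee^{s(\xi-1)}\,\frac{ds}s .\tag{2}$$

**Example 2.1.** Let $M_\xi$ have one action and reward $1$. Its states are drawn independently from the law of $\xi$, and $\beta(x,a,x')=x'$. If $\xi$ is $0.85$ or $1.05$ with equal probability, every optimal value is $20$, while $\theta^*\approx12.2$ and $c^*\approx0.27$.

## 3. Main Results

Fix $\xi$ with $\mathbb E\xi<1<b=\max\xi$.

**Assumption 3.1.** There is a strictly positive $\varphi$ such that $\mathbb E\exp(s\xi^\varphi_{x,a})\leqslant\mathbb E\exp(s\xi)$ for all $s\geqslant0$ and $(x,a)\in\mathsf G$.

Letting $s\to0$ and $s\to\infty$ shows that this implies eventual discounting and $\xi^\varphi_{x,a}\leqslant b$.

Conversely, every eventually discounting MDP satisfies the assumption for some $\xi$. If the normalized factors have means at most $\rho\in(0,1)$ and values at most $b$, convexity allows us to take $\xi\in\{0,b\}$ with mean $\rho$. For this law, Taylor expansion gives $c^*\sim(1-\rho)^2/(b-1)$ as $\rho\uparrow1$.

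Let $\bar r=\max|r(x,a,x')|/\varphi(x)$.

**Theorem 3.1.** *There are $\alpha_0>0$ and exponents $p=p_\alpha\geqslant1$, depending only on $\xi$, with $\alpha p_\alpha\to\theta^*$ as $\alpha\to0$, such that the following hold for $\alpha<\alpha_0$.*

*(a) Suppose that Assumption 3.1 holds and every state has at most $m\leqslant\alpha^{5}e^{c^*/\alpha}$ actions. Then Q-learning is stable under every behavior policy, and*
$$\big(\mathbb E|Q^\infty_0(x,a)|^{p}\big)^{1/p}\leqslant\bar r\varphi(x)/\alpha\qquad((x,a)\in\mathsf G).$$

*(b) If $m\geqslant\alpha^{-2}e^{c^*/\alpha}$, then Q-learning explodes on $M_\xi^{(m)}$, which satisfies Assumption 3.1 and has $m$ actions.*

Let $\alpha_c(m)$ be the largest number below which every step size is stable, for all behavior policies and all MDPs that satisfy Assumption 3.1 with at most $m$ actions per state. Inverting the two bounds on $m$ gives the threshold.

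**Corollary 3.1.** *As $m\to\infty$,*
$$\alpha_c(m)=\frac{c^*}{\log m}+O\!\left(\frac{\log\log m}{\log^2m}\right).$$

The next result shows that the order of the moment cannot be improved in general, and that the dependence on $m$ comes from the maximum in (1).

**Proposition 3.1.** *Let Assumption 3.1 hold and let $\alpha<\alpha_0$.*

*(a) Let $\xi\in\{0,b\}$, $\theta>\theta^*$, and $m\leqslant\alpha^5e^{c^*/\alpha}$. For small $\alpha$, the stationary solution on $M^{(m)}_\xi$ has $\mathbb E|Q_0^\infty(b,a)|^{\theta/\alpha}=\infty$.*

*(b) SARSA, which replaces the maximum in (1) by $Q_t(I_{t+1})$, is stable for any number of actions.*

*(c) Under the hypotheses of Theorem 3.1(a), double Q-learning, with the updated table chosen by a fair coin, is bounded in probability.*

We make no claim that the condition in (c) is sharp.

## 4. Proofs for Main Results

**4.1. Preliminaries.** Fix a strictly positive $\varphi$ and put $\varphi(x,a)=\varphi(x)$. Let $\xi_t=\beta_t\varphi(X_{t+1})/\varphi(X_t)$, and let $D_t$ be the set of feasible pairs at $X_{t+1}$. We compare (1) with
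$$Y_{t+1}(I_t)=(1-\alpha)Y_t(I_t)+\alpha\Big[1+\xi_t\max_{j\in D_t}Y_t(j)\Big].\tag{3}$$
Let $Y^s$ vanish up to time $s$ and follow (3) afterwards. As $s\to-\infty$, it increases to a stationary limit $Y$, which may be infinite.

The *homogeneous recursion* is (3) without the $1$ in the bracket. Let $\Phi_{s,t}$ be its solution map from time $s$ to time $t$.

**Lemma 4.1.** *If $Y_0$ is finite w.p.1, then Q-learning is stable and $|Q^\infty_t|\leqslant\bar r\varphi Y_t$. Moreover, $t^{-1}\log\|\Phi_{0,t}\mathbb 1\|$ has a constant limit w.p.1, and $Y_0$ is finite if this limit is negative.*

*Proof.* If $Y$ is finite, it is a positive solution of (3). Call $Z\geqslant0$ a *subsolution* if it satisfies the homogeneous recursion with $\leqslant$ in place of equality. For such $Z$, let $\kappa_t=\max_iZ_t(i)/Y_t(i)$. Then
$$Z_{t+1}(I_t)\leqslant\kappa_t\big(Y_{t+1}(I_t)-\alpha\big),$$
so $\kappa_t$ is nonincreasing.

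Let $E_t$ be the event that every pair is visited in $[t,t+n)$ and $\|Y_{t+n}\|\leqslant C$. Choose $n$ and $C>1$ so that $E_t$ has positive probability. On $E_t$ we have $\kappa_{t+n}\leqslant(1-\alpha/C)\kappa_t$. By the ergodic theorem, $E_{kn}$ occurs for a positive fraction of the integers $k$, in both directions of time. In particular, subsolutions decay exponentially.

If $Q$ and $Q'$ solve (1), then $|Q-Q'|/\varphi$ is a subsolution. The solution $Q^s$ started from zero at time $s$ satisfies $|Q^s_t|\leqslant\bar r\varphi Y_t$. For $s'<s$, the subsolution $|Q^{s'}-Q^s|/\varphi$ therefore has $\kappa_s\leqslant\bar r$. Hence $Q^s_t$ is Cauchy as $s\to-\infty$, and its limit is the required $Q_t^\infty$.

Finally, the maps $\Phi_{s,t}$ are monotone, subadditive, and positively homogeneous. This gives $Y_0\leqslant\alpha\sum_{t\geqslant0}\Phi_{-t,0}\mathbb 1$. By Kingman's subadditive ergodic theorem, $t^{-1}\log\|\Phi_{0,t}\mathbb 1\|$ and $t^{-1}\log\|\Phi_{-t,0}\mathbb 1\|$ have the same constant limit. If it is negative, the series converges. □

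The next lemma removes all dependence on mixing. Let $y_k(i,t)$ be the pair that followed the $k$th most recent visit to $i$ strictly before time $t$. Let $\mathscr G_{j,t}$ be the $\sigma$-field generated by $(I_u)_{u\geqslant t}$, by $y_1(j,t)$, and by all $y_k(i,t)$ with $i\neq j$.

**Lemma 4.2.** *The variables $y_2(j,t),y_3(j,t),\ldots$ are i.i.d. with law $K(j,\cdot)$ and independent of $\mathscr G_{j,t}$.*

We also need an elementary estimate, valid for any $\xi\in[0,b]$:
$$0\leqslant\sum_{k\geqslant0}\Lambda\big(\theta(1-\alpha)^k\big)+\frac{J(\theta)}\alpha\leqslant b\theta .\tag{4}$$
Indeed, $\alpha$ times the sum is an upper Riemann sum, of mesh $\alpha\theta$, for the nondecreasing function $\Lambda(s)/s\in[-1,b-1]$. The sum equals $\log\mathbb Ee^{\theta(S-1)/\alpha}$, where
$$S=\sum_{k\geqslant0}\alpha(1-\alpha)^k\xi^{(k)}$$
and the $\xi^{(k)}$ are independent copies of $\xi$.

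**4.2. Proof of Theorem 3.1(a).** Let $n=\lceil c^*/\alpha^2\rceil+1$. Given $\zeta_1,\ldots,\zeta_n\geqslant0$, put $R_0=1$ and
$$\tilde R_k=(1-\alpha)R_{k-1}+\alpha\zeta_k,\qquad R_k=\min\{\tilde R_k,1\},\qquad g_k=\max\{\tilde R_k,1\}.$$
Define the *weight* $W=R_ng_1\cdots g_n$. It is the final value of an entry that starts at one and always reads its own running maximum. It thus accounts for the worst possible feedback.

**Lemma 4.3.** *For small $\alpha$, there are $p\geqslant1$ and $\gamma$, depending only on $\xi$ and $\alpha$, with*
$$\alpha p\to\theta^*,\qquad\gamma=O(\alpha^{-5/2}e^{-c^*/\alpha}),$$
*such that the following holds. Suppose that $\zeta_k-\alpha$, for $k<n$, are independent and nonnegative, with moment generating functions at most that of $\xi$ on $\mathbb R_+$. If $\zeta_n\leqslant b+1$, then $\mathbb EW^p\leqslant\gamma$.*

By Lemma 4.1, part (a) of the theorem follows from the next bound.

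**Lemma 4.4.** *Under the hypotheses of Theorem 3.1(a), $\mathbb E(\alpha Y_0(i_0))^p\leqslant1$ for every pair $i_0$.*

*Proof.* By monotone convergence, it suffices to treat $Z=\alpha Y^s$. For all $t$,
$$Z_{t+1}(I_t)\leqslant(1-\alpha)Z_t(I_t)+\alpha(\xi_t+\alpha)V_t,\qquad V_t=\max\Big\{1,\max_{j\in D_t}Z_t(j)\Big\}.$$

*Step 1: nodes.* A *node* $v=(i,t)$ has time $t$ and value $Z(v)=Z_t(i)$. Let $\tau_1<\cdots<\tau_n$ be the last $n$ visits to $i$ strictly before $t$. Define $R_k$, $g_k$, and $W(v)$ from $\zeta_k=\xi_{\tau_k}+\alpha$.

The *children* of $v$ are $(i,\tau_1)$ and the nodes $(j,\tau_h)$ with $j\in D_{\tau_h}$. Label them by $1,\ldots,d$, where $d=mn+1$, according to $h$ and a fixed listing of each possible set $D_t$. Elements are repeated in a listing if there are fewer than $m$. We say that $v$ *covers* $(i,t')$ if $\tau_1<t'\leqslant t$.

Put $M_0=Z_{\tau_1}(i)$ and $M_k=g_k\max\{M_{k-1},V_{\tau_k}\}$. Since $R_kg_k=\tilde R_k$, induction gives $Z_{\tau_k+1}(i)\leqslant R_kM_k$.

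Suppose that $v$ covers $(i,t')$, and let $k$ be the number of the $\tau_h$ below $t'$. Expanding $M_k$, we find $h\leqslant k$ and a child $v'$ of $v$, with time $\tau_h$, such that
$$Z_{t'}(i)\leqslant R_k\,g_h\cdots g_k\,\max\{1,Z(v')\}.\tag{5}$$

*Step 2: a backward path.* Start at the root $(i_0,0)$ and repeat the following operation. If no previously opened node covers the current node, *open* the current node. Apply (5) with an opened node that covers the current one, and move to $v'$. Stop if $Z(v')\leqslant1$.

Times strictly decrease and $Z$ vanishes before time $s$, so the procedure stops. Each move uses factors $g$ from the interval $[\tau_h,t')$, and these intervals are disjoint. Thus no factor is used twice, however often the path returns to a pair. When a node is opened, (5) has $k=n$ and supplies its factor $R_n$. As $R_k\leqslant1\leqslant g_k$, we obtain
$$Z_0(i_0)\leqslant\prod_{v\text{ opened}}W(v).\tag{6}$$
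The opened nodes have strictly decreasing times. Each of them, except the root, is a child of a previously opened node and is covered by no previously opened node.

*Step 3: one tree.* A finite word in $\{1,\ldots,d\}$ determines a node, by following labels from the root. Fix a finite set $\mathcal T$ of words closed under taking prefixes. Explore it in stages, beginning with the root.

At each later stage, consider the unselected words whose parent has been selected, and select the one whose node has the latest time. The stage *succeeds* if this word is unique, and its node is earlier than all previously selected nodes and covered by none of them. Let $\Xi_k$ be the product of $W^p$ over the first $k$ selected nodes if the first $k$ stages succeed, and zero otherwise. Put $\Xi_0=1$.

Let $E_{j,t}$ be the event that the first $k$ stages succeed and stage $k$ selects $(j,t)$. We claim that $\Xi_{k-1}\mathbb 1_{E_{j,t}}$ is $\mathscr G_{j,t}$-measurable.

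Labels count visits backward from the parent's time. Hence $(I_u)_{u\geqslant t}$ determines which words have time at least $t$, what their nodes are, and which of these nodes cover one another. It therefore determines $E_{j,t}$. On this event, consider a previously selected node.

- If it belongs to a pair $i\neq j$, its weight is determined by $(I_u)_{u\geqslant t}$ and the variables $y_h(i,t)$.
- If it belongs to $j$, it does not cover $(j,t)$. All its $n$ visits then occur at times at least $t$.

This proves the claim. Lemmas 4.2 and 4.3 give $\mathbb E[W(j,t)^p\mid\mathscr G_{j,t}]\leqslant\gamma$. Summing over the disjoint events $E_{j,t}$ yields $\mathbb E\Xi_k\leqslant\gamma\,\mathbb E\Xi_{k-1}$. Therefore $\mathbb E\Xi_{|\mathcal T|}\leqslant\gamma^{|\mathcal T|}$.

*Step 4: all trees.* Give each opened node the word of the node through which it was reached, followed by its label. The exploration of the resulting tree selects exactly the opened nodes, in order, and every stage succeeds. By (6), $Z_0(i_0)^p\leqslant\sum_{\mathcal T}\Xi_{|\mathcal T|}$.

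There are at most $\binom{dk}{k-1}\leqslant(ed)^k$ trees with $k$ words. Also
$$ed\gamma=O(m\alpha^{-9/2}e^{-c^*/\alpha})=O(\alpha^{1/2}),$$
which is at most $1/2$ for small $\alpha$. Hence $\mathbb EZ_0(i_0)^p\leqslant\sum_{k\geqslant1}2^{-k}=1$. □

**4.3. Proof of Theorem 3.1(b).** Fix an MDP $M$ with a behavior policy, and consider $M^{(m)}$. Constants $C$ may depend on these fixed objects, but not on $\alpha$ or $m$. Put
$$\ell=\lceil\alpha^{-2}\rceil,\qquad H=\lceil\log m+1/\alpha\rceil,\qquad N=mH^4.$$
*Epoch* $k$ is the interval $[kN,(k+1)N)$. It is *full* if every pair is visited more than $\ell$ times in it.

From anywhere, a given pair is reached in a fixed number of steps with probability at least $1/(Cm)$. Splitting an epoch into $\ell+1\leqslant2H^2$ pieces shows that it fails to be full with probability at most $CmH^2e^{-H^2/C}$. Since $m\leqslant e^H$,
$$N\,\mathbb P(\text{an epoch is not full})\to0\quad\text{as }\alpha\to0,\text{ uniformly in }m.\tag{7}$$

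**Lemma 4.5.** *Let $\xi^{(1)},\xi^{(2)},\ldots$ be independent copies of a finitely valued $\xi'\geqslant0$ with $\mathbb P(\xi'>1)>0$. There is $C$ such that, for small $\alpha$,*
$$\mathbb P\Big(\sum_{k=1}^\ell\alpha(1-\alpha)^k\xi^{(k)}\geqslant1+\alpha\Big)\geqslant C^{-1}\sqrt\alpha\,e^{-c(\xi')/\alpha}.$$

Part (b) of the theorem is the case $M=M_\xi$, $\varphi=\mathbb 1$ of the next lemma.

**Lemma 4.6.** *Let $r>0$, and let $\varphi\geqslant0$ have nonempty support $\mathsf S$. Suppose that each $x\in\mathsf S$ has an action $\sigma(x)$ for which $\xi_x=\xi^\varphi_{x,\sigma(x)}$ satisfies $\mathbb P(\xi_x>1)>0$ and $c(\xi_x)\leqslant c$. Then, for small $\alpha$, Q-learning explodes on $M^{(m)}$ whenever $m\geqslant\alpha^{-2}e^{c/\alpha}$.*

*Proof.* Call a copy of $(x,\sigma(x))$ *lucky* at time $t$ if the event in Lemma 4.5 holds when $\xi^{(k)}$ is the normalized factor at its $(k+1)$st most recent visit before $t$. By Lemma 4.2, at a fixed time the copies are lucky independently. Each is lucky with probability at least $q=C^{-1}\sqrt\alpha e^{-c/\alpha}$.

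For small $\alpha$, we have $mq\geqslant3H$. Indeed, $m/(\log m+1/\alpha+1)$ increases with $m$, and at $m=\alpha^{-2}e^{c/\alpha}$ the two sides have orders $\alpha^{-3/2}$ and $\alpha^{-1}$.

Call epoch $k$ *good* if epoch $k-1$ is full and every $x\in\mathsf S$ has a lucky copy at every time in epoch $k$. We have $N^2e^{-mq}\leqslant H^8e^{-H}$. Together with (7), this shows that an epoch fails to be good with probability at most $1/(8N)$ for small $\alpha$.

The iterates are nonnegative. Let
$$U_t=\min_{x\in\mathsf S}\max_aQ_t(x,a)/\varphi(x),$$
and let $u_k$ be the minimum of $U_t$ over epoch $k$. Since $r>0$, $u_k$ is eventually positive. Since $U_{t+1}\geqslant(1-\alpha)U_t$, we always have $u_k\geqslant(1-\alpha)^Nu_{k-1}$.

Suppose that $U$ was at least $u$ at the last $\ell+1$ visits to a lucky copy at $x$. Expanding (1) shows that the value of this copy is at least $(1+\alpha)u\varphi(x)$. Induction over the times in a good epoch therefore gives $u_k\geqslant(1+\alpha)u_{k-1}$. By the ergodic theorem,
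$$\liminf_{k\to\infty}\frac{\log u_k}k\geqslant\frac78\log(1+\alpha)+\frac18\log(1-\alpha)>0 .\qquad\square$$

**4.4. Proof of Proposition 3.1.** In (a), we have $Q^\infty\geqslant0$, and the discount factor is nonzero only if the next state is $b$. An update of $(b,a)$ thus turns its value $z$ into at least $(1-\alpha+\alpha\xi_t)z+\alpha$. By Lemma 4.2,
$$Q_0^\infty(b,a)\geqslant\alpha(1-\alpha)\prod_{h=1}^k(1-\alpha+\alpha\xi^{(h)})\qquad(k\geqslant1),$$
with independent copies $\xi^{(h)}$ of $\xi$. Since $\mathbb E(1-\alpha+\alpha\xi)^{\theta/\alpha}\to e^{\Lambda(\theta)}>1$, letting $k\to\infty$ proves (a).

The proof of Lemma 4.4 needs only that $D_t$ is a function of $(I_t,I_{t+1})$ with at most $m$ elements. For (b), take $D_t=\{I_{t+1}\}$ and $m=1$, and argue as in Lemma 4.1.

For (c), include the coin in $I_t$, and let $D_t$ consist of the other table's entries at $X_{t+1}$. Then $Y$ is finite and stationary. Moreover, $(|Q_t|/\varphi-\bar rY_t)^+$ is a subsolution, so it tends to zero. □

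## 5. Duplicating the Actions of a Given MDP

Theorem 3.1 concerns the worst case over a class of models. For a single model, the critical constant is
$$c(M)=\sup_{\varphi}\ \min_{(x,a)\in\mathsf G}c\big(\xi^\varphi_{x,a}\big),$$
where $\varphi$ ranges over strictly positive vectors. By Section 2.2, $c(M)>0$ exactly when $M$ is eventually discounting.

**Theorem 5.1.** *Fix an eventually discounting MDP $M$, a behavior policy, and $c>0$. The following hold for all sufficiently small $\alpha$.*

*(a) If $c<c(M)$ and $\alpha\log m\leqslant c$, then Q-learning is stable on $M^{(m)}$.*

*(b) If $c>c(M)$, $r>0$, and $\alpha\log m\geqslant c$, then Q-learning explodes on $M^{(m)}$.*

Suppose that the discount factors along some cycle of possible transitions have geometric mean $g>1$. For every $\varphi$, one normalized factor on that cycle is at least $g$. The corresponding pair has
$$\Lambda(s)\geqslant\max\{-s,\ \log P_{\min}+s(g-1)\},$$
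where $P_{\min}$ is the smallest positive transition probability. Hence $c(M)<\infty$. With positive rewards, one such cycle is enough for duplicated actions to make Q-learning explode.

## Appendix A. Appendix

*Proof of Lemma 4.2.* Fix a permutation of $\{2,\ldots,k\}$. Consider a path on $[t-T,t]$ that leaves every pair at least $k$ times. List the exits from each pair in order. Permute the second to $k$th most recent exits from $j$, and follow the new lists from the same starting point until no exit remains.

Counting entrances and exits shows that the new walk can stop only at the original endpoint. The unused transitions therefore enter and leave each pair equally often. If a pair has an unused exit, then its last exit is unused, so the target of that exit also has an unused exit. Last exits are unchanged, and following them leads to the endpoint, which has no unused exit. Thus all transitions are used.

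The operation is therefore a bijection on such paths. It preserves their probabilities and endpoints, and hence their joint law with the future.

Let $T\to\infty$. Since $k$ is arbitrary, $(y_h(j,t))_{h\geqslant2}$ is exchangeable conditionally on any event in $\mathscr G_{j,t}$ of positive probability. Its empirical law converges to $K(j,\cdot)$ by the ergodic theorem. De Finetti's theorem shows that it is conditionally i.i.d. with this law. □

*Proof of Lemma 4.3.* With $S$ as in Section 4.1, let $\psi(u)=\log\mathbb Ee^{u(S+\alpha)}\geqslant0$. Then
$$\psi(u)=\log\mathbb Ee^{\alpha u(\xi+\alpha)}+\psi((1-\alpha)u).\tag{8}$$
Define
$$F(z)=\int_1^\infty e^{uz-\psi(u)}\frac{du}{u^2},\qquad f=\frac F{F(1)},\qquad p=f'(1).$$
Writing $\theta=\alpha u$, we obtain from (4) that
$$J(\theta)/\alpha-(b+1)\theta\leqslant u-\psi(u)\leqslant J(\theta)/\alpha.$$
Integrating over $|\theta-\theta^*|\leqslant\sqrt\alpha$ gives $F(1)\geqslant C^{-1}\alpha^{3/2}e^{c^*/\alpha}$.

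The number $p$ is the mean of $u$ under the density proportional to $u^{-2}e^{u-\psi(u)}$ on $[1,\infty)$. Outside any neighborhood of $\theta^*$, strict concavity gives $J(\theta)\leqslant c^*-\varepsilon(1+\theta)$ for some $\varepsilon>0$. Hence $\alpha p\to\theta^*$. Jensen's inequality gives
$$f(z)\geqslant e^{p(z-1)}\geqslant z^p\qquad(z\geqslant0).\tag{9}$$

For $z\in[0,1]$ and $k<n$, (8) and the substitution $v=(1-\alpha)u$ yield
$$\mathbb EF((1-\alpha)z+\alpha\zeta_k)\leqslant(1-\alpha)\int_{1-\alpha}^\infty e^{vz-\psi(v)}\frac{dv}{v^2}\leqslant(1-\alpha)F(z)+e\alpha .$$

Put
$$\delta=e/F(1),\qquad\Pi_k=g_1\cdots g_k,\qquad a_k=\mathbb E[\Pi_k^pf(R_k)],\qquad B_k=\mathbb E\Pi_k^p.$$
By (9), $g_k^pf(R_k)\leqslant f(\tilde R_k)$. Also, $g_k>1$ implies $f(R_k)=1$. Thus $a_0=B_0=1$, and for $1\leqslant k<n$,
$$a_k\leqslant(1-\alpha)a_{k-1}+\alpha\delta B_{k-1},\qquad B_{k-1}\leqslant B_k\leqslant B_{k-1}+a_k.$$
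It follows that $a_k\leqslant(1-\alpha)^k+\delta B_{n-1}$ and $B_{n-1}\leqslant1/\alpha+n\delta B_{n-1}$. For small $\alpha$ we have $n\delta\leqslant1/2$, so $B_{n-1}\leqslant2/\alpha$ and
$$a_{n-1}\leqslant e^{-c^*/\alpha}+2\delta/\alpha=O(\alpha^{-5/2}e^{-c^*/\alpha}).$$

Finally, $W=\tilde R_n\Pi_{n-1}$ and $\tilde R_n\leqslant R_{n-1}+\alpha(b+1)$. By (9), $\mathbb EW^p\leqslant e^{\alpha p(b+1)}a_{n-1}$, and the first factor is bounded. □

*Proof of Lemma 4.5.* Denote the sum by $S'$. If $\mathbb E\xi'\geqslant1$, then $c(\xi')=0$, and the probability stays away from zero. This follows from Chebyshev's inequality if the mean exceeds one, and from the central limit theorem if it equals one.

Otherwise, let $\theta$ be the positive root of the function $\Lambda$ associated with $\xi'$. Let $\tilde{\mathbb P}$ tilt $\xi^{(k)}$ exponentially with parameter $s_k=\theta(1-\alpha)^k$. By (4),
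$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(-\frac{\theta(S'-1)+c(\xi')}\alpha+O(1)\Big).$$
A Riemann sum gives
$$\tilde{\mathbb E}S'=\sum_{k=1}^\ell\alpha(1-\alpha)^k(1+\Lambda'(s_k))=1+\Lambda(\theta)/\theta+O(\alpha)=1+O(\alpha).$$
The variance of $S'$ has exact order $\alpha$, and the centered absolute third moments of its terms sum to $O(\alpha^2)$. The Berry–Esseen error is therefore $O(\sqrt\alpha)$. For a large constant $C_1$ and small $\alpha$, it follows that
$$\tilde{\mathbb P}(1+\alpha\leqslant S'\leqslant1+C_1\alpha)\geqslant\sqrt\alpha.$$
On this event the density above is at least $C^{-1}e^{-c(\xi')/\alpha}$. □

*Proof of Theorem 5.1(a).* Choose a strictly positive $\varphi$, a number $\varepsilon\in(0,1/2)$, and numbers $\theta_i$ such that
$$J_i(\theta_i)-2\varepsilon\theta_i\geqslant c+\varepsilon$$
for every pair $i$ of $M$. Here $J_i$ is associated with $\xi^\varphi_i$. We use the epochs of Section 4.3.

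Call an update *high* if $\sum_{k=0}^\ell\alpha(1-\alpha)^k\xi^{(k)}>1-2\varepsilon$. Here $\xi^{(0)},\xi^{(1)},\ldots$ are the normalized factors at this update and the preceding updates of the same pair. The first two terms are $O(\alpha)$. Given the pair, the remaining factors are i.i.d. by Lemma 4.2. Chernoff's bound and (4) show that an update is high with probability at most $Ce^{-(c+\varepsilon)/\alpha}$.

Let $Z_t=\Phi_{0,t}\mathbb 1$, and let $u_k$ be the maximum of $\|Z_t\|$ over $kN\leqslant t\leqslant(k+1)N$. Take $\alpha$ so small that $(1-\alpha)^\ell\leqslant\varepsilon$ and each update multiplies $\|Z_t\|$ by at most $e$. Let $\nu_k$ count the high updates in epochs $k+1$ and $k+2$.

Suppose that epochs $k$ and $k+1$ are full. After epoch $k$, an update that is not high produces a value at most $1-\varepsilon$ times the running maximum of $\|Z_t\|$ since time $kN$. Hence $u_{k+2}\leqslant e^{\nu_k}u_k$, and $u_{k+2}\leqslant(1-\varepsilon)u_k$ if $\nu_k=0$. In all cases,
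$$\log\frac{u_{k+2}}{u_k}\leqslant-\varepsilon+2\nu_k+(2N+1)\,\mathbb 1\{\text{epoch }k\text{ or }k+1\text{ is not full}\}.$$
Since $N=O(\alpha^{-4}e^{c/\alpha})$, (7) shows that the right side has mean $-\varepsilon+o(1)$. By the ergodic theorem, the limit in Lemma 4.1 is negative. □

*Proof of Theorem 5.1(b).* We construct a vector for Lemma 4.6. Choose $c(M)<c'<c''<c$. For a finitely valued $Z\geqslant0$, let
$$\mathcal E(Z)=\inf_{\theta>0}\frac1\theta\Big(c'+\int_0^\theta\log\mathbb Ee^{sZ}\,\frac{ds}s\Big).$$
This functional is nonnegative and positively homogeneous. It is monotone and commutes with adding constants, so it is continuous. Moreover, $\mathcal E(Z)<1$ if and only if $c(Z)>c'$.

Let $T\varphi(x)=\max_a\mathcal E\big(\beta(x,a,X')\varphi(X')\big)$. Since $c'>c(M)$, no strictly positive vector satisfies $T\varphi<\varphi$ in every coordinate. For $\eta>0$, Brouwer's theorem gives $\varphi_\eta$ in the unit simplex with
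$$T\varphi_\eta+\eta\mathbb 1=\lambda_\eta\varphi_\eta.$$
This vector is strictly positive, so $\lambda_\eta>1$. A limit point as $\eta\to0$ is a nonzero $\varphi\geqslant0$ with $T\varphi\geqslant\varphi$. Every $x$ in its support thus has an action $\sigma(x)$ with $c(\xi_x)\leqslant c'$.

It remains to arrange that $\mathbb P(\xi_x>1)>0$. If $\xi_x\leqslant1$ and $c(\xi_x)<\infty$, then $\xi_x\equiv1$. Let $\mathsf S_1$ be the set of such states. No nonempty subset of $\mathsf S_1$ is closed under $\sigma$, since that would give $\rho(L_\sigma)\geqslant1$. The expected exit time $\tau(x)$ from $\mathsf S_1$ under $\sigma$ is therefore finite. Put $\tau=0$ outside $\mathsf S_1$.

Replace $\varphi$ by $(1-\eta\tau)\varphi$, with $\eta>0$ small. For $x\in\mathsf S_1$, the new factor has mean
$$\frac{1-\eta\tau(x)+\eta}{1-\eta\tau(x)}>1,$$
so $c(\xi_x)=0$. The other states in the support retain $\mathbb P(\xi_x>1)>0$. For them, the supremum defining $c(\xi_x)$ is attained in a fixed bounded interval, so continuity gives $c(\xi_x)\leqslant c''$.

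Lemma 4.6 now applies, because $m\geqslant e^{c/\alpha}\geqslant\alpha^{-2}e^{c''/\alpha}$ for small $\alpha$. □
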